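# Critical Behavior of Witsenhausen's Counterexample in Fixed and Growing Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Witsenhausen's problem trades the minimum mean-square error (MMSE) of a signal in Gaussian noise against its quadratic Wasserstein distance from a Gaussian state of variance $\sigma^2$. For $\sigma>1/2$, linear control ceases to be optimal when the control weight $k$ falls below a critical value $k_c$. We determine how nonlinear control takes over, for fixed $\sigma$ and $\delta=1-k/k_c\downarrow0$, allowing the dimension to depend on $\delta$. In every fixed dimension, the optimal gain over linear control is $\exp\{-(C+o(1))\delta^{-2}\log(1/\delta)\}$ with an explicit $C$, so the transition has infinite order. We also find an explicit critical dimension, of order $\delta^{-3}\log(1/\delta)$. If the dimension stays below it by a constant factor, the gain is exponentially small. If it stays above by a constant factor, the total gain diverges, and we give its exact asymptotics. In the scalar problem we locate, to first order, the state at which optimal controllers depart from the linear one.**

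***Index Terms*—Decentralized control, Gaussian noise, minimum mean-square error (MMSE), phase transition, Wasserstein distance, Witsenhausen's counterexample.**

## I. Introduction

Concavity of the MMSE in the input distribution, and its Lipschitz continuity in Wasserstein distance under moment conditions, were established in [1]. The two functionals compete directly in Witsenhausen's counterexample [2]. This paper studies that problem at the point where its solution stops being Gaussian.

Let $S$ and $Z$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $k,\sigma>0$. A controller moves the state $\sigma S$ to $X=f(\sigma S)$, which is then estimated from $Y=X+Z$. The optimal cost is

$$J_n=\inf_f\big\{k^2\,\mathbb E|X-\sigma S|^2+\mathsf{mmse}(X|Y)\big\}\tag{1}$$

$$\phantom{J_n}=\inf_{P_X}\big\{k^2W_2^2(P_X,\mathcal N(0,\sigma^2I))+\mathsf{mmse}(X|X+Z)\big\},\tag{2}$$

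where (2) is the transport formulation of [3]. The best affine controller costs $n\min_a j(a)$, with

$$j(a)=k^2(\sigma-a)^2+\frac{a^2}{1+a^2}.\tag{3}$$

Indeed, $X=aS$ costs $nj(a)$, and an affine function of $S$ with singular values $a_i$ costs at least $\sum_i j(a_i)$. Our subject is the total gain of nonlinear control,

$$G_n=n\min_a j(a)-J_n.\tag{4}$$

Witsenhausen [2] proved that $G_1$ can be positive, and [3] showed that this happens for $k<0.564$ and large $\sigma$. The cost $J_n$ is known within constant factors [4], [5]. The limit of $J_n/n$ at fixed parameters is studied in [4], [6] and characterized in [7]. Recently, [8] gave a sufficient condition for $G_1=0$ through relative Fisher information, and [9] excluded affine optimality below a $\sigma$-dependent value of $k$ by examining large states. These results do not determine the size of $G_n$ near its onset, which requires a lower bound on $J_n$ with exponentially small error.

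In Section II we express the gain of a controller through the deficit in an inequality between MMSE and Wasserstein distance. This also locates the critical weight $k_c$. We include that step to be self-contained and claim no priority for it.

Our results are stated in Section III. For fixed $\sigma>1/2$ and $\delta=1-k/k_c\downarrow0$, we show that:

- In fixed dimension, $\log(1/G_n)$ is asymptotic to an explicit multiple of $\delta^{-2}\log(1/\delta)$.
- For $n=o(\delta^{-3}\log(1/\delta))$, it is asymptotic to an explicit chi-square large-deviation exponent.
- At an explicit multiple of $\delta^{-3}\log(1/\delta)$ dimensions, $G_n$ changes from exponentially small to divergent. Beyond that dimension it follows an explicit scaling function.
- Optimal scalar controllers are exponentially close to linear up to states of order $\delta^{-1}\sqrt{\log(1/\delta)}$, where they depart from it by an amount of the same order.

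Section IV proves the converse bounds, which hold for all measurable controllers. Section V gives matching constructions. Logarithms are natural throughout.

## II. The Gain as a Deficit

### A. An identity

Let $a\in(0,\sigma)$ be a stationary point of $j$. Every minimizer of $j$ is such a point. Put

$$b=\sqrt{1+a^2},\quad c=\frac1b,\quad r=\frac ab,\quad \mu=2r(1+r),\quad \kappa=\frac{r}{(1+r)(1-2r+2r^2)}.\tag{5}$$

Thus $r^2+c^2=1$, $\mu\le4$ and $\kappa\le1$. Stationarity reads $k^2(\sigma-a)=ac^4$. Define $\epsilon<1$ by

$$k^2+c^4=(1-\epsilon)(1+r)^2.\tag{6}$$

Write a controller of finite cost as $X=aS+\xi(S)$, and set

$$v=\mathbb E[X|Y]-r^2Y,\qquad V=|v|^2,\qquad \mathcal V=\mathbb EV.$$

By orthogonality, $\mathsf{mmse}(X|Y)=c^4\mathbb E|X|^2+nr^4-\mathcal V$. On expanding (1), stationarity cancels the terms in $\mathbb E\langle S,\xi\rangle$. The cost is therefore $nj(a)-\Gamma(\xi)$, where

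$$\Gamma(\xi)=\mathcal V-(1-\epsilon)(1+r)^2\,\mathbb E|\xi|^2.\tag{7}$$

A decomposition of this kind is also the starting point of [8]. If $a$ minimizes $j$, then $G_n=\sup_\xi\Gamma(\xi)$.

Let $U=\xi+Z$ and make the orthogonal change of variables

$$W=rS+cU=cY,\qquad \eta=cS-rU.\tag{8}$$

Define

$$\zeta=\mathbb E[\eta|Y],\quad \hat\xi=\mathbb E[\xi|Y],\quad e_1=\zeta-\hat\xi,\quad e_2=\xi-\hat\xi,$$

$$D_1=D(P_W\|\mathcal N(0,I)),\qquad D_2=\mathbb E\,D(P_{\eta|Y}\|\mathcal N(\zeta,I)).$$

Since $X-r^2Y=r\eta+\xi$, we have

$$v=r\zeta+\hat\xi=(1+r)\zeta-e_1=(1+r)\xi+re_1-(1+r)e_2.\tag{9}$$

**Lemma 1.** *For every square-integrable $\xi$,*

$$\Gamma(\xi)=\epsilon\mathcal V-(1-\epsilon)\Sigma,\qquad \Sigma=\mu(D_1+D_2)+r\,\mathbb E|e_1|^2+(1+r)\,\mathbb E|e_2|^2.\tag{10}$$

*Proof:* The relative entropy of $(S,U)$ with respect to $\mathcal N(0,I_{2n})$ is $\frac12\mathbb E|\xi|^2$, and (8) preserves it. The chain rule gives
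$$\mathbb E|\xi|^2=\mathbb E|\zeta|^2+2(D_1+D_2).$$
Moreover, $\mathbb E|\xi|^2=\mathbb E|\hat\xi|^2+\mathbb E|e_2|^2$, and (9) gives
$$V=(1+r)\big(r|\zeta|^2+|\hat\xi|^2\big)-r|e_1|^2.$$
Hence $(1+r)^2\mathbb E|\xi|^2=\mathcal V+\Sigma$. Substitute this into (7). ∎

**Remark 1.** If $\mathbb E|X|^2=na^2$, then $\mathcal V=nr^2-\mathsf{mmse}(X|Y)$ is the MMSE gap between a Gaussian input and $X$. In the scalar case, [1, Theorem 5] bounds this gap linearly in a Wasserstein distance. Lemma 1 gives $\mathcal V\le(1+r)^2W_2^2(P_X,\mathcal N(0,a^2I))$. The gain $G_n$ is the smallest additive term that restores this inequality when its constant is multiplied by $1-\epsilon$.

### B. The critical weight

For $\sigma>1/2$, define $r_*\in(0,1)$ and $k_c$ by

$$\sigma(2-r_*)\sqrt{1-r_*^2}=1,\qquad k_c=(1+r_*)\sqrt{r_*(2-r_*)}.\tag{11}$$

**Proposition 1.** *If $\sigma\le1/2$, then $G_n=0$. If $\sigma>1/2$, then $G_n=0$ if and only if $k\ge k_c$. As $\delta=1-k/k_c\downarrow0$ with $\sigma>1/2$ fixed, the parameters of any minimizer of $j$ satisfy*

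$$r\to r_*,\qquad \epsilon\sim\mu\kappa\,\delta.\tag{12}$$

*Proof:* Appendix A. ∎

## III. Critical Behavior

Fix $\sigma>1/2$ and define

$$K=\frac{(1+r_*)(1-2r_*+2r_*^2)^2}{r_*^2},\qquad t_\delta^2=\frac{2K}{1-r_*}\,\frac{\log(1/\delta)}{\delta^2},\qquad n_\delta=\frac{27K}{4r_*}\,\frac{\log(1/\delta)}{\delta^3}.\tag{13}$$

We also need the chi-square rate function and a scaling function:

$$\Lambda_n(x)=\frac x2-\frac n2\log\Big(1+\frac xn\Big),\qquad \Psi(z)=\max_{x\ge0}\Big\{x^2-x^4-2x\sqrt{z/27}\Big\}.\tag{14}$$

The function $\Psi$ is continuous, $\Psi(0)=1/4$, and $\Psi(z)>0$ if and only if $z<1$.

**Theorem 1.** *Fix $\sigma>1/2$. Let $k=(1-\delta)k_c$ with $\delta\downarrow0$, and let $n=n(\delta)\ge1$.*

*1) If $n/n_\delta\to0$, then*

$$\log\frac1{G_n}\sim\Lambda_n(t_\delta^2).\tag{15}$$

*2) If $\limsup n/n_\delta<1$, then $\log(1/G_n)=\Theta(\Lambda_n(t_\delta^2))$. In particular,*
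$$G_n\le\exp\{-\Omega(\delta^{-1}\log(1/\delta))\}.$$

*3) If $\liminf n/n_\delta>1$, then $G_n\to\infty$ and*

$$G_n\sim\frac{4r_*^3(1+r_*)}{1-2r_*+2r_*^2}\;n\delta^2\,\Psi\Big(\frac{n_\delta}n\Big).\tag{16}$$

*Proof:* Sections IV and V. ∎

**Corollary 1.** *For fixed $\sigma>1/2$ and fixed $n$, as $\delta\downarrow0$,*

$$G_n=\exp\Big\{-\Big(\frac K{1-r_*}+o(1)\Big)\frac{\log(1/\delta)}{\delta^2}\Big\}.\tag{17}$$

Thus the gain in fixed dimension vanishes faster than every power of $\delta$. For $n\gg n_\delta$, the gain per coordinate is quadratic in $\delta$. At the benchmark value $\sigma=5$, we have $k_c\approx1.98$, and the constant in (17) is about $98$.

The next result describes the controllers. Optimal scalar controllers exist and can be taken nondecreasing [2], [3], so it applies to them.

**Theorem 2.** *Let $n=1$, and fix $\sigma>1/2$ and $\gamma\in(0,1/4]$. For all sufficiently small $\delta>0$ the following holds. Let $a$ minimize $j$, and let $f$ be nondecreasing with cost at most $j(a)-G_1/2$. Then*

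$$|f(x)-ax/\sigma|\le e^{-\gamma t_\delta^2/4}\qquad\text{for }|x|\le(1-\gamma)\sigma t_\delta.\tag{18}$$

*Moreover, for some $x$ with $|x|\le(1+\gamma)\sigma t_\delta$,*

$$1-3\gamma\le\sqrt{\frac{1+r_*}{1-r_*}}\;\frac{|f(x)-ax/\sigma|}{t_\delta}\le1+3\gamma.\tag{19}$$

*Proof:* Appendix D. ∎

**Remark 2.** We do not determine the constant in the exponent when $n/n_\delta$ tends to a point of $(0,1)$. Nor do we determine the asymptotics of $G_n$ when $n/n_\delta\to1$.

For the proofs, let $a$ minimize $j$ and put

$$u=\sqrt{2\log(1/\epsilon)},\qquad L_0=\frac{\mu u}\epsilon,\qquad t_0=bL_0,\qquad n_0=\frac{27\kappa L_0^2}{4\epsilon}.\tag{20}$$

By (12), $t_0\sim t_\delta$ and $n_0\sim n_\delta$. The substitution $L=x\sqrt{\epsilon n/\kappa}$ shows that the right side of (16) is asymptotic to

$$\max_{L\ge0}\Big\{\epsilon L^2-\epsilon L_0L-\frac{\kappa L^4}n\Big\}=\frac{\epsilon^2n}\kappa\,\Psi\Big(\frac{n_0}n\Big).\tag{21}$$

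The three terms in (21) indicate the mechanism. A nonlinear correction of length $L$ to the estimator earns $\epsilon L^2$. Making it reliably detectable costs $\epsilon L_0L$, a noise margin analogous to the one in finite-blocklength coding [11]. Applying it to typical states costs a further $\kappa L^4/n$. Below the critical dimension that last cost is too high, and only rare states can be used.

## IV. Converse Bounds

### A. Conventions

Since $\Gamma(0)=0$, it suffices to consider controllers with $\Gamma(\xi)\ge0$. All estimates in this section are uniform over them. Implicit constants may depend on $\sigma$ and on a fixed parameter $\gamma>0$.

For small $\epsilon$, Lemma 1 gives $\Sigma\le2\epsilon\mathcal V$. Together with (9), this yields

$$D_1+\mathbb E|e_1|^2+\mathbb E|e_2|^2+\mathbb E|v-(1+r)\xi|^2=O(\epsilon\mathcal V),\qquad \mathbb E|\xi|^2=O(\mathcal V),\tag{22}$$

$$\Gamma(\xi)\le\epsilon\mathcal V-\Sigma+2\epsilon^2\mathcal V.\tag{23}$$

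From $\Lambda_n'(x)=x/(2(n+x))$ we obtain, for $\lambda\ge1$,

$$\frac{x^2}{4(n+x)}\le\Lambda_n(x)\le\min\Big\{\frac x2,\frac{x^2}{4n}\Big\},\qquad \lambda\Lambda_n(x)\le\Lambda_n(\lambda x)\le\lambda^2\Lambda_n(x).\tag{24}$$

The Chernoff bound is $\mathbb P\{\pm(|S|^2-n)\ge x\}\le e^{-\Lambda_n(x)}$. Integrating it gives, when $\Lambda_n(x)\ge1$,

$$\mathbb E\big[(|S|^2-n)\mathbf 1_{\{|S|^2-n>x\}}\big]\le2xe^{-\Lambda_n(x)}.\tag{25}$$

Call a level $\tau=\tau(\delta)$ *admissible* if $\epsilon^{-2}+\epsilon n=O(\tau)$. Then $n=O(\tau^{3/2})$ and $\Lambda_n(\tau)=\Omega(\sqrt\tau)$. In particular, any fixed polynomial in $\tau$, $n$ and $1/\epsilon$ is $e^{o(\Lambda_n(\tau))}$.

### B. Two estimates

The first estimate extracts the cost of detection from $D_1$. Let

$$M(L)=\min\{2L^2,L_0L\},$$

and let $\mathbb E_0$ denote expectation under $Y\sim\mathcal N(0,b^2I)$.

**Lemma 2.** *Uniformly over locally Lipschitz $w\ge0$ whose gradient has at most linear growth,*

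$$\mu D_1\ge\epsilon\,\mathbb EM(|v|)+\mu\,\mathbb Ew(Y)-\mu\big(\mathbb E_0e^{w(Y)}-1\big)-o\big(\epsilon\mathcal V+\mathbb E|\nabla w(Y)|^2\big).\tag{26}$$

*Proof:* Appendix B. ∎

The second estimate shows that a large value of $V$ must appear in the conditional second moments. Define the following functions of $Y$:

$$\Delta_0=\mathbb E[|S|^2|Y]-n,\qquad \Delta_1=|W|^2-n,\qquad \Delta_2=\mathbb E[|\eta-\zeta|^2|Y]-n,$$

$$B_1=\langle W,e_1\rangle,\qquad B_2=\mathbb E[\langle\eta-\zeta,e_2\rangle|Y].$$

**Lemma 3.** *Define $\mathcal E_1,\mathcal E_2$ by*

$$V=\tfrac{c^2}2(\Delta_0+\Delta_1-\Delta_2)-rcB_1-r(1+r)B_2+\mathcal E_1,\tag{27}$$

$$V=c^2\Delta_0-\tfrac crB_1+\tfrac{(1+r)(1-2r)}rB_2+\mathcal E_2.\tag{28}$$

*If $\tau$ is admissible and $A=\{V\ge\tau\}$, then*

$$\mathbb E[|\mathcal E_i|\mathbf 1_A]\le o(\mathcal V)+e^{-\Lambda_n(b^2\tau)},\qquad i=1,2,\tag{29}$$

$$\mathbb E\big[(|W|^2+|\eta-\zeta|^2)\mathbf 1_A\big]\le O\big((1+n/\tau)\mathcal V\big)+e^{-\Lambda_n(b^2\tau)}.\tag{30}$$

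*Proof:* Appendix C. ∎

### C. Dimensions far below the critical one

**Lemma 4.** *If $\tau$ is admissible and $\epsilon n=o(\tau)$, then for every fixed $\gamma\in(0,1)$,*

$$\mathbb E[V\mathbf 1_{\{V\ge\tau\}}]\le o(\mathcal V)+e^{-(1-\gamma)\Lambda_n(b^2\tau)}.\tag{31}$$

*Proof:* Let $A=\{V\ge\tau\}$. We have $\epsilon(1+n/\tau)\to0$. Hence the Cauchy–Schwarz inequality, (22) and (30) give
$$\mathbb E[(|B_1|+|B_2|)\mathbf 1_A]\le o(\mathcal V)+e^{-\Lambda_n(b^2\tau)}.$$
Next, split according to whether $|S|^2-n$ exceeds $(1-\gamma/3)b^2\tau$. By (24) and (25),
$$c^2\,\mathbb E[\Delta_0\mathbf 1_A]\le(1-\gamma/3)\,\mathbb E[V\mathbf 1_A]+O(\tau)e^{-(1-\gamma/3)^2\Lambda_n(b^2\tau)}.$$
Integrate (28) over $A$, insert these bounds and (29), and rearrange. ∎

*Proof of the upper bound on $G_n$ in Theorem 1, part 1:* Lemma 2 with $w=0$ and (23) imply
$$\mathbb E[V-M(|v|)]\ge-o(\mathcal V).$$
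Fix $\gamma\in(0,1/2]$. On $\{|v|<(1-\gamma)L_0\}$ we have $M(|v|)\ge(1+\gamma)V$. Thus, for small $\epsilon$,

$$\mathbb E\big[V\mathbf 1_{\{|v|\ge(1-\gamma)L_0\}}\big]\ge\gamma\mathcal V/2.\tag{32}$$

Since $n=o(n_0)$, Lemma 4 applies with $\tau=(1-\gamma)^2L_0^2$. By (24) and (32),
$$\mathcal V=O\big(e^{-(1-\gamma)^5\Lambda_n(t_0^2)}\big).$$
As $\gamma$ is arbitrary,

$$\Gamma(\xi)\le\mathcal V\le e^{-(1-o(1))\Lambda_n(t_0^2)}.\qquad∎\tag{33}$$

### D. Dimensions of critical order and above

Suppose now that $n=\Omega(n_0)$, and fix $\gamma\in(0,1/7]$. We prove

$$G_n\le\max_{L\ge0}\Big\{(1+7\gamma)\epsilon L^2-\epsilon L_0L-\frac{\kappa L^4}n\Big\}+e^{-\Omega(\epsilon^2n)}.\tag{34}$$

The idea is to linearize each term of $\Sigma$ with a multiplier that depends on $Y$.

Fix an integer $I$ such that $I\gamma\kappa\ge2$ for all small $\delta$. Let $\rho=\rho(Y)$ be the largest element of $\{0,\gamma\epsilon,\dots,I\gamma\epsilon\}$ not exceeding $V/n$. Then
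$$A=\{\rho>0\}=\{V\ge\gamma\epsilon n\},$$
and the level $\gamma\epsilon n$ is admissible. Set

$$\mu\lambda_1(\rho)=\kappa c^2\rho+r\kappa^2c^2\rho^2,\qquad \mu\lambda_2(\rho)=-\kappa c^2\rho+(1+r)\kappa^2r^2\rho^2,$$

$$\phi(\lambda)=\log\mathbb Ee^{\lambda(|Z|^2-n)}=n\lambda^2(1+O(|\lambda|)).$$

Expanding $|e_1+\kappa c\rho W|^2\ge0$ and $|e_2+\kappa r\rho(\eta-\zeta)|^2\ge0$ gives

$$|e_1|^2\ge-2\kappa c\rho B_1-\kappa^2c^2\rho^2(n+\Delta_1),\tag{35}$$

$$\mathbb E[|e_2|^2|Y]\ge-2\kappa r\rho B_2-\kappa^2r^2\rho^2(n+\Delta_2).\tag{36}$$

The variational formula for relative entropy, applied conditionally on $Y$, gives

$$D_2\ge\mathbb E\big[\lambda_2(\rho)\Delta_2-\phi(\lambda_2(\rho))\big].\tag{37}$$

For $D_1$, put $\omega=\gamma^2\epsilon^2n$ and use the radial function

$$w=\Big(\max_{1\le i\le I}\big\{\lambda_1(i\gamma\epsilon)\Delta_1-\phi(\lambda_1(i\gamma\epsilon))\big\}-\omega\Big)_+.$$

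Then $\mathbb E_0e^w\le1+Ie^{-\omega}$. To bound its gradient, let $\tilde w$ be the same function with $\omega/2$ in place of $\omega$. On $\{w>0\}$ we have $\tilde w\ge\omega/2$ and $\epsilon\Delta_1\le O(\tilde w+\epsilon^2n)$. Hence, almost everywhere,
$$|\nabla w|^2\le O(\epsilon^2)(n+\Delta_1)\mathbf 1_{\{w>0\}}=O(\tilde w).$$
The variational formula also gives $\mathbb E\tilde w\le D_1+Ie^{-\omega/2}$. By (22) and Lemma 2,

$$\mu D_1\ge\epsilon\,\mathbb EM(|v|)+\mu\,\mathbb E\big[\lambda_1(\rho)\Delta_1-\phi(\lambda_1(\rho))-\omega\mathbf 1_A\big]-o(\epsilon\mathcal V)-e^{-\Omega(\epsilon^2n)}.\tag{38}$$

Now add (35)–(38) with the weights in (10). The terms in $\rho^2\Delta_1$ and $\rho^2\Delta_2$ cancel by the choice of $\lambda_1,\lambda_2$. By (27), the terms linear in $\rho$ sum to
$$2\kappa\rho\big(V-c^2\Delta_0/2-\mathcal E_1\big).$$
The terms in $n\rho^2$ sum to $-\kappa n\rho^2(1+O(\epsilon))$, because
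$$rc^2+(1+r)r^2+2c^4/\mu=1/\kappa.$$
Using $n\rho\le V$, $\rho=O(\epsilon)$ and (29), we obtain

$$\Sigma\ge\mathbb E\big[\epsilon M(|v|)+\kappa(2\rho V-n\rho^2)\big]-\kappa c^2\,\mathbb E[\rho\Delta_0]-\mu\omega\,\mathbb P(A)-o(\epsilon\mathcal V)-e^{-\Omega(\epsilon^2n)}.$$

Markov's inequality gives $\omega\,\mathbb P(A)\le\gamma\epsilon\mathcal V$. Splitting at $|S|^2-n=\gamma\epsilon n$ and using (25) gives
$$\mathbb E[\rho\Delta_0]\le\gamma\epsilon\mathcal V+e^{-\Omega(\epsilon^2n)}.$$
Therefore, by (23),

$$\Gamma(\xi)\le\mathbb E\big[(1+6\gamma)\epsilon V-\epsilon M(|v|)-\kappa(2\rho V-n\rho^2)\big]+e^{-\Omega(\epsilon^2n)}.\tag{39}$$

We bound the integrand pointwise, noting that $2\rho V-n\rho^2\ge\rho V\ge0$.

- If $|v|\le L_0/2$, then $M(|v|)=2V$ and the integrand is nonpositive.
- If $V\ge I\gamma\epsilon n$, then $\kappa\rho\ge2\epsilon$ and it is again nonpositive.
- Otherwise $M(|v|)=L_0|v|$, and $2\rho V-n\rho^2=V^2/n-n(V/n-\rho)^2\ge V^2/n-\gamma\epsilon V$.

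This proves (34).

*Proof of the upper bounds in Theorem 1, parts 2 and 3:* For part 2, we may pass to a subsequence on which $n/n_0\to z\in[0,1)$. If $z=0$, use (33). If $z>0$, the maximum in (34) is zero for small $\gamma$, and $\epsilon^2n=\Theta(\Lambda_n(t_0^2))$ by (24).

For part 3, the quantity (21) is $\Theta(\epsilon^2n)$. The maximum in (34) exceeds it by at most $C\gamma\epsilon^2n$, with $C$ independent of $\gamma$. Let $\gamma\downarrow0$. ∎

## V. Achievability

For any square-integrable $g=g(Y)$, (7) implies $\Gamma(\xi)\ge\mathbb E\Pi$, where

$$\Pi=2\langle g,c^2X-r^2Z\rangle-|g|^2-(1-\epsilon)(1+r)^2|\xi|^2.\tag{40}$$

We build $\xi$ and $g$ from independent uniform unit vectors $\theta_1,\dots,\theta_m$. Averaging over this codebook still gives $G_n\ge\mathbb E\Pi$.

Let $Q$ be the standard Gaussian tail function, and note that $Q(u)=o(\epsilon)$. Both constructions use a level $t=bL$ satisfying

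$$u=O(\epsilon t),\qquad \epsilon t\to\infty,\qquad n=O(t^3).\tag{41}$$

Call an event *negligible* if its probability, conditional where indicated, is $e^{-\Omega(t)}$. The corresponding second moments of $\Pi$ are polynomial in $t$, so negligible events contribute $o(1)$ to its mean.

### A. Acting on rare states

Suppose $n=O(n_0)$. Fix $\gamma\in(0,1)$, and put $L=(1+\gamma)L_0$ and $\Lambda=\Lambda_n(t^2)=\Omega(t)$. Let

$$p=\Big(\frac{n+\gamma t^2}{n+(1+\gamma)t^2}\Big)^{(n-1)/2},\qquad m=\max\{1,\lfloor e^{-\gamma\Lambda}/p\rfloor\}.$$

If $n=1$, then $m=1$. For $n\ge2$ and a unit vector $e$, the variable $1-\langle e,\theta_i\rangle^2$ has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, whose distribution function is at most $x^{(n-1)/2}$. Hence

$$\mathbb P\{\langle x,\theta_i\rangle\ge t\}\le p\qquad\text{if }|x|^2\le n+(1+\gamma)t^2.\tag{42}$$

Let $d=(b-a)t+b+u$ and $E_i=\{\langle S,\theta_i\rangle\ge t\}$. The strategy is as follows.

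- If exactly one $E_i$ occurs, set $\xi=d\theta_i$. Otherwise set $\xi=0$.
- If exactly one $i$ satisfies $\langle W,\theta_i\rangle\ge t+1$, set $g=L\theta_i$. Otherwise set $g=0$.

Suppose first that no $E_i$ occurs. Then $\Pi\ne0$ requires $\langle rS+cZ,\theta_i\rangle\ge t+1$ for some $i$. Also $c^2X-r^2Z=r(cS-rZ)$, and $cS-rZ$ is independent of $rS+cZ$. This case contributes at most $mQ(t+1)t^{O(1)}=o(mQ(t))$ in absolute value.

The remaining contribution is $mQ(t)\,\mathbb E[\Pi/\nu\,|\,E_1]$, where $\nu$ counts the events $E_i$ that occur. Condition on $E_1$, and put
$$T=\langle S,\theta_1\rangle,\qquad Z_0=\langle Z,\theta_1\rangle,\qquad W'=c(aS+d\theta_1+Z).$$
The components of $S$ and of $W'$ orthogonal to $\theta_1$ are standard Gaussian. Outside a negligible event, therefore,
$$t\le T\le t+1,\qquad |Z_0|\le\sqrt t,\qquad |S|^2,|W'|^2\le n+(1+\gamma)t^2.$$
By (42), it is also negligible that another codeword has inner product at least $t$ with $S$ or $W'$.

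Off these events, $\nu=1$, $W=W'$ and $g\in\{0,L\theta_1\}$. Moreover, $g=L\theta_1$ whenever $Z_0\ge-u$, which fails with probability $o(\epsilon)$. Finally,
$$\langle\theta_1,c^2X-r^2Z\rangle=L+c^2u-r^2Z_0+O(1),\qquad (1+r)d=L+(1+r)u+O(1).$$
Since $2(1+r-c^2)=\mu$, it follows that

$$\mathbb E[\Pi/\nu\,|\,E_1]=\epsilon L^2-\mu uL+o(\epsilon t^2)=\epsilon L(L-L_0)+o(\epsilon t^2)\to\infty.\tag{43}$$

Thus $G_n\ge mQ(t)$ for small $\delta$. To evaluate this bound, the mean value theorem and (24) give
$$\frac n2\log\Big(1+\frac{t^2}n\Big)-\frac n2\log\Big(1+\frac{t^2}{n+\gamma t^2}\Big)\le\frac{\gamma t^4}{2(n+t^2)}\le2\gamma\Lambda.$$
Hence $\log(mQ(t))\ge-(1+3\gamma)\Lambda-O(\log t)$. Since $\Lambda\le(1+\gamma)^4\Lambda_n(t_0^2)$, letting $\gamma\downarrow0$ yields

$$G_n\ge e^{-(1+o(1))\Lambda_n(t_0^2)}.\tag{44}$$

This completes parts 1 and 2 of Theorem 1. ∎

**Remark 3.** For fixed $n$ and fixed $\epsilon>0$, take $m=1$, $u=\log t$ and $t\to\infty$ in this construction. The conditional mean in (43) becomes $\epsilon L^2+o(t^2)$. Hence $\sup_\xi\Gamma(\xi)>0$ whenever $\epsilon>0$.

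### B. Acting on typical states

Suppose $\liminf n/n_0>1$, and let $L$ attain the maximum in (21). Then $L>L_0$ and $t^2=\Theta(\epsilon n)$, so (41) holds. We use a low-rate version of the strategy of [4], which combines linear control with dirty-paper coding [10], and add a noise margin.

Fix $\gamma>0$ and put

$$h=-r\kappa,\qquad \beta=\frac{hL^2}{cn},\qquad \alpha=c^2\Big(2rc\beta-\frac{r^2t^2}n\Big),$$

$$H=t\Big(r\beta+\frac{ct^2}{2n}\Big)+u+\gamma\epsilon t,\qquad d=(b-a-\beta)t+H.$$

Here $\alpha,\beta=O(\epsilon)$ and $H=O(\epsilon t)$.

Let $p(x)=\mathbb P\{\sqrt n\langle e,\theta_1\rangle\ge x\}$ for a unit vector $e$. The underlying density is proportional to $(1-x^2/n)^{(n-3)/2}$, so $p(t+1)\le e^{-t/2}p(t)$ for $n\ge6$. Take $m=\lceil t/p(t)\rceil$. The strategy is as follows.

- Let $\theta$ be the first codeword with $\langle S,\theta_i\rangle\ge t|S|/\sqrt n$, or $\theta_1$ if there is none. Set $\xi=\beta S+d\theta$.
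- If exactly one codeword passes the test $\langle Y,\theta_i\rangle\ge(t+1)|Y|/\sqrt n$, set $g=\alpha Y+L\theta_i$. Otherwise set $g=\alpha Y$.

Put $T=\langle S,\theta\rangle$ and $Z_0=\langle Z,\theta\rangle$. Outside a negligible event, a codeword is found and $t\le\sqrt n\,T/|S|\le t+1$. In particular, $\mathbb ET=t+O(1)$.

Given $S$, $Z$, the chosen index and its codeword, every other codeword has density at most $2$ with respect to the uniform law. So a wrong codeword passes with probability at most $2mp(t+1)$, which is negligible.

Next consider the correct codeword. With probability $1-o(\epsilon)$, we have $|Z_0|\le u$, and the norms of the standard Gaussian vectors
$$S\qquad\text{and}\qquad\frac{(a+\beta)S+Z}{\sqrt{1+(a+\beta)^2}}$$
are within $2u$ of $\sqrt n$. Since $ut/\sqrt n\to0$, this gives $T=t+O(1)$ and
$$|Y|^2/n=b^2+2a\beta+t^2/n+O(\epsilon^2+u/\sqrt n).$$
Consequently,
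$$\langle Y,\theta\rangle-(t+1)|Y|/\sqrt n=Z_0+u+\gamma\epsilon t+o(\epsilon t)>0.$$

The correct codeword therefore passes with probability $1-o(\epsilon)$. Outside a negligible event, a miss changes $\Pi$ by $O(t^2)$. We may thus replace $g$ by $\alpha Y+L\theta$ at a cost of $o(\epsilon t^2)$ in $\mathbb E\Pi$.

We have
$$\mathbb E\langle\theta,X\rangle=bt+H+O(1),\qquad \mathbb E|X|^2=na^2+2an\beta+t^2+O(\epsilon t^2).$$
Up to errors $o(\epsilon t^2)$, it follows that

$$\mathbb E\big[2\langle g,c^2X-r^2Z\rangle-|g|^2\big]=L^2+2c^2LH+2\alpha(2rcn\beta-r^2t^2)-\alpha^2nb^2,$$

$$(1-\epsilon)(1+r)^2\,\mathbb E|\xi|^2=(1-\epsilon)L^2+2(1+r)LH+(1+r)^2n\beta^2.$$

Subtracting and inserting $\alpha$, $\beta$ and $H$ gives

$$\mathbb E\Pi=\epsilon L(L-L_0)-\frac{L^4}{c^2n}P(h)-\gamma\mu c\,\epsilon t^2+o(\epsilon t^2),\tag{45}$$

where
$$P(h)=\mu(rh+\tfrac12)+(1+r)^2h^2-(2rc^2h-r^2)^2.$$
With $q=2r(1-r)$, this polynomial is
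$$P(h)=(1+r)^2(1-q^2)h^2+2r^2(1+r)(1+q)h+r+r^2-r^4.$$
At $h=-r\kappa$ it equals $r+r^2-2r^4/(1-q)=c^2\kappa$. Letting $\gamma\downarrow0$ in (45) shows that $G_n$ is at least $1-o(1)$ times (21). This completes part 3 of Theorem 1. ∎

## Appendix A
### Proof of Proposition 1

At a stationary point of $j$,

$$k^2=\frac{ac^4}{\sigma-a},\qquad 1-\epsilon=\frac{(1-r)^2\sigma}{\sigma-a}.\tag{46}$$

So $\epsilon\le0$ is equivalent to $\sigma(2-r)c\le1$. If some stationary point has $\epsilon\le0$, then $G_n=0$ by Lemma 1. If none does, then $G_n>0$ by Remark 3. This settles the case $\sigma\le1/2$.

For $\sigma>1/2$, the condition $\epsilon\le0$ means $a\ge a_*$, where $a_*=\sigma r_*(2-r_*)<\sigma$ corresponds to $r_*$. Regard $k$ and $\epsilon$ as functions of $a$ through (46). On $[a_*,\sigma)$,

$$a\,\frac{\mathrm d\log k^2}{\mathrm da}=\frac\sigma{\sigma-a}-4r^2\ge\frac{1-q^2}{(1-r)^2}>0,\qquad q=2r(1-r),\tag{47}$$

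with equality in the first inequality at $a_*$. Thus $k$ increases from $k_c$ to infinity on this interval. A stationary point with $\epsilon\le0$ therefore exists exactly when $k\ge k_c$.

At $k=k_c$, the minimizer $a_*$ is unique. Indeed, $\xi=\beta S$ with $\beta\ne0$ has $e_2\neq0$, so $\Gamma(\xi)<0$ by Lemma 1. By compactness, all minimizers tend to $a_*$ as $k\uparrow k_c$. At $a_*$,
$$a\,\frac{\mathrm d\log(1-\epsilon)}{\mathrm da}=-2r(1+r)+\frac{r(2-r)}{(1-r)^2}=\frac{r^2(1+q)}{(1-r)^2}.$$
Comparing with (47) gives $\mathrm d\log(1-\epsilon)/\mathrm d\log k=2r^2/(1-q)=\mu\kappa$, which proves (12). ∎

## Appendix B
### Proof of Lemma 2

Let $\psi(x)=x-1+e^{-x}\ge0$. Fix $\nu\in(0,1/2)$ and define
$$\psi_\nu(x)=\inf_y\{\psi(x+y)+\nu y^2\}.$$
For some $c_\nu,C_\nu>0$,

$$\psi_\nu(x)\ge c_\nu\min\{x^2,|x|\},\qquad \psi_\nu(x)\ge x_++c_\nu x_-^2-C_\nu.\tag{48}$$

The first bound, and the second for $x<0$, follow by separating the cases $|y|\ge|x|/2$ and $|y|<|x|/2$. The second bound for $x\ge0$ follows from $\psi(x)\ge x-1$.

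For a scalar standard Gaussian $Z_0$, let
$$m_\nu(L)=\inf_x\mathbb E\psi_\nu(x+LZ_0).$$
Since $\mathbb P\{|x+LZ_0|\ge L\}\ge Q(1)$, we have $m_\nu(L)\ge c_\nu Q(1)\min\{L^2,L\}$.

For large $L$, put $s=\sqrt{2(1-\nu)\log L}$. If $x\ge sL$, then $\mathbb E(x+LZ_0)_+\ge sL$. If $x<sL$, then
$$\mathbb E(x+LZ_0)_-^2\ge L^2Q(s+1)=L^{1+\nu-o(1)}.$$
By (48), $m_\nu(L)\ge(1-\nu)L\sqrt{2\log L}$ for all large $L$.

Use the first estimate of $m_\nu$ for $L\le\epsilon^{-1+\nu}$ and the second otherwise. For small $\epsilon$,

$$\mu\,m_\nu(L)\ge(1-2\nu)\,\epsilon M(L)\qquad\text{for all }L\ge0.\tag{49}$$

Let $\ell$ be the log-density of $P_Y$ with respect to $\mathcal N(0,b^2I)$. It is smooth, has at most quadratic growth, and satisfies $\nabla\ell(Y)=v$ and $\mathbb E\ell(Y)=D_1$. Hence

$$\mathbb E\psi(\ell(Y)-w(Y))=D_1-\mathbb Ew(Y)+\mathbb E_0e^{w(Y)}-1.\tag{50}$$

Write
$$\ell(Y)-w(Y)=x(S)+(1+r)\langle\xi,Z\rangle+R,\qquad \mathbb E[R|S]=0.$$
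The Gaussian Poincaré inequality in $Z$, followed by (22), gives
$$\mathbb ER^2\le\mathbb E|v-(1+r)\xi-\nabla w|^2=O(\epsilon\mathcal V+\mathbb E|\nabla w|^2).$$
Conditioning on $S$ and using (49),

$$\mu\,\mathbb E\psi(\ell-w)+\mu\nu\,\mathbb ER^2\ge(1-2\nu)\,\epsilon\,\mathbb EM((1+r)|\xi|).\tag{51}$$

Finally, $M(L)\le2L^2$ and $|M(L)-M(L')|\le2|L^2-L'^2|$. By (22), replacing $(1+r)|\xi|$ with $|v|$ changes the last expectation by $O(\sqrt\epsilon\,\mathcal V)$.

Combining (50) and (51) proves (26) with error $C(\nu+\sqrt\epsilon)(\epsilon\mathcal V+\mathbb E|\nabla w|^2)$, where $C$ does not depend on $\nu$. Since $\nu$ is arbitrary, the lemma follows. ∎

## Appendix C
### Proof of Lemma 3

Write $F\approx F'$ if $|F-F'|$ is at most a constant times

$$\mathcal E=\mathbb E\Big[\big||Z|^2-n\big|+|\langle S,Z\rangle|+|\langle\xi,Z\rangle|+|v||e_1|+|e_1|^2+|e_2|^2\,\Big|\,Y\Big].$$

Put $z=|\zeta|^2$, $B_0=\langle W,\zeta\rangle$ and $\Delta=\Delta_1-\Delta_2$. By (9),
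$$V\approx(1+r)^2z,\qquad \mathbb E[|\xi|^2|Y]\approx\langle\zeta,\hat\xi\rangle\approx z.$$

The inverse of (8) is $S=rW+c\eta$, $U=cW-r\eta$. Compute the conditional means of $|S|^2-|U|^2$, $\langle S,U\rangle$ and $\langle\xi,U\rangle$ in two ways, first from $U=\xi+Z$ and then from $U=cW-r\eta$. This gives

$$\Delta_0-z\approx(r^2-c^2)(\Delta-z)+4rcB_0,$$

$$r(B_0-B_1)+cz+cB_2\approx rc(\Delta-z)+(c^2-r^2)B_0,$$

$$z\approx c(B_0-B_1)-rz-rB_2.$$

Eliminating $B_0$ with the third relation, we find

$$2V\approx\Delta_0+(1-2r^2)\Delta-4rcB_1-4r^2B_2,\tag{52}$$

$$rV\approx rc^2\Delta+c(1-2r^2)B_1-(1+r)(1-2r+2r^2)B_2.\tag{53}$$

Weighting (52) and (53) by $c^2/2$ and $r$ gives (27). Weighting them by $c^2$ and $-(1-2r^2)/r$ gives (28). In both cases $|\mathcal E_i|=O(\mathcal E)$.

It remains to bound $\mathbb E[\mathcal E\mathbf 1_A]$. By (22), the last three terms of $\mathcal E$ have mean $O(\sqrt\epsilon\,\mathcal V)$. The other three are controlled because $A$ is nearly contained in a small event determined by $S$.

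Write $\langle\xi,Z\rangle=|\xi|Z_0$, with $Z_0$ standard Gaussian and independent of $S$. Put
$$N=\big||Z|^2-n\big|+|\langle S,Z\rangle|+Z_0^2,\qquad N^*=N+\big||S|^2-n\big|.$$
The variable $\langle S,Z\rangle$ is half the difference of two $\chi^2_n$ variables. The Chernoff bound therefore gives $\mathbb P\{N^*\ge x\}=O(e^{-\Lambda_n(x/4)})$. With $K_0=12b^2$ and $\Lambda=\Lambda_n(b^2\tau)$, admissibility and (24) imply

$$\mathbb E[N^*\mathbf 1_{\{N^*>K_0\tau\}}]\le e^{-2\Lambda}.\tag{54}$$

Let $A'=\{(1+r)|\xi|\ge\sqrt\tau/2\}$, which is determined by $S$. By (22) and Markov's inequality,
$$\mathbb P(A')=O(\mathcal V/\tau),\qquad \mathbb P(A\setminus A')=O(\epsilon\mathcal V/\tau).$$
Now
$$N\mathbf 1_A\le N^*\mathbf 1_{\{N^*>K_0\tau\}}+K_0\tau\mathbf 1_{A\setminus A'}+N\mathbf 1_{A'}\mathbf 1_{\{|S|^2\le n+K_0\tau\}}.$$
On the last event, $\mathbb E[N|S]\le\sqrt{2n}+|S|+1=o(\tau)$. Hence $\mathbb E[N\mathbf 1_A]\le o(\mathcal V)+e^{-2\Lambda}$. It follows that
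$$\mathbb E[|\langle\xi,Z\rangle|\mathbf 1_A]\le\big(\mathbb E|\xi|^2\;\mathbb E[N\mathbf 1_A]\big)^{1/2}\le o(\mathcal V)+O(\epsilon^{-1}e^{-2\Lambda}).$$
This proves (29).

For (30), conditioning on $Y$ and using (8) bounds the left side by $\mathbb E[(|S|^2+|U|^2)\mathbf 1_A]$. Moreover,
$$|S|^2+|U|^2\le3n+2N^*+2|\xi|^2.$$
Apply (22), (54) and $\mathbb P(A)\le\mathcal V/\tau$. ∎

## Appendix D
### Proof of Theorem 2

Let $\xi(s)=f(\sigma s)-as$. Since $\mathcal V\ge\Gamma(\xi)\ge G_1/2$, the bounds (33) and (44) give

$$\mathcal V=e^{-(1+o(1))t_\delta^2/2}.\tag{55}$$

Take $|s|\le(1-\gamma)t_\delta$ and let $y=\min\{|\xi(s)|,a\}$. By monotonicity of $f$, we have $|\xi|\ge y/2$ on an interval of length $y/(2a)$ with endpoint $s$. Therefore
$$\frac{y^3}{8a\sqrt{2\pi}}\,e^{-(|s|+1)^2/2}\le\mathbb E\xi^2=O(\mathcal V).$$
By (55), $y\le\exp\{-(2\gamma-\gamma^2-o(1))t_\delta^2/6\}$, which implies (18).

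Next, Lemma 4 with $\tau=(1+\gamma)^2L_0^2$ and (55) give
$$\mathbb E[V\mathbf 1_{\{|v|\ge(1+\gamma)L_0\}}]=o(\mathcal V).$$
Together with (32), this yields
$$\mathbb P\{(1-\gamma)L_0\le|v|\le(1+\gamma)L_0\}=\Omega(\mathcal V/L_0^2).$$
By (22) and (55), the events $\{|v-(1+r)\xi|>\gamma L_0\}$ and $\{|S|>(1+\gamma)t_\delta\}$ both have probability $o(\mathcal V/L_0^2)$. Hence some $s$ with $|s|\le(1+\gamma)t_\delta$ satisfies
$$1-2\gamma\le(1+r)|\xi(s)|/L_0\le1+2\gamma.$$
Since $L_0/(1+r)\sim t_\delta\sqrt{(1-r_*)/(1+r_*)}$, (19) follows. ∎
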